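# RESTARTED EMBEDDING NOISE LETS SOBOLEV KERNELS AND WIDE RELU NETWORKS OVERFIT BENIGNLY IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise on the input embeddings regularizes training, but it must fade before a model can fit its clean data. We ask whether the model can then keep the benefit of the noise. We study stochastic gradient descent (SGD) with squared loss, $n$ uniform inputs on a sphere of fixed dimension $d$, noisy labels, and a kernel of Sobolev type. Our first result covers every noise schedule with $R$ monotone stretches and noise scale at most one that is chosen without seeing the labels. If a stable run of polynomial length brings the training error a constant fraction below the label variance, its excess risk is at least an inverse power of $R\log n$. No single decay can therefore both fit the data and learn at a polynomial rate. Warm restarts change the answer. With cosine restarts and a noise variance proportional to the $\beta$th power of the learning rate (LR), $\beta>3/d$, suitably tuned SGD reaches any inverse polynomial training error and learns Lipschitz targets at a polynomial rate. The rate is minimax when also $\beta<6/d$. A restarted step schedule fits the data in the same sense and is minimax for any given Sobolev order at least that of the kernel. Both schedules use polynomially many updates and leave the kernel unchanged. For bounded labels, all results extend to two-layer ReLU networks of polynomial width.

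## 1 INTRODUCTION

Random perturbation of embeddings improves the fine-tuning of language models (Jain et al., 2024). Anonymous (2027) observes that noise of a fixed size keeps the optimizer away from the minimum of the clean loss, and proposes to tie its variance to the LR. That paper shows that the gradient bias then vanishes. It also reports that fading the noise gives a better model than removing it. Its analysis leaves the statistical question open. Can a noise schedule take a model all the way to the clean optimum without giving up what the noise gained?

For an overparameterized model with noisy labels, this is a question about benign overfitting. The clean optimum fits every label, and we want it to predict as well as a regularized model. In fixed dimension, ordinary training fails at this. Interpolation with the Laplace kernel is inconsistent (Rakhlin and Zhai, 2019), and so is gradient descent that overfits with the ReLU neural tangent kernel (NTK) (Haas et al., 2023). The remedy of Haas et al. changes the kernel or the activation function with the sample size.

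We keep the model fixed and change only the schedule. What matters is how often the noise comes back. In the setting of Section 3 we prove four results.

- **One decay is not enough.** A schedule of polynomial length with $R$ monotone stretches cannot overfit with excess risk below an inverse power of $R\log n$ (Theorem 1). This covers fixed noise, abrupt removal, time tapers, and noise coupled to a cosine, linear, step, or warmup stable decay LR.
- **Cosine restarts suffice.** With $\beta>3/d$, the coupling rule of Anonymous (2027) fits the data and learns Lipschitz targets at a polynomial rate (Theorem 2). This includes its default $\beta=1$ when $d\ge4$.
- **Step restarts make the fit free.** A repeated three-level decay fits well-separated data and ends as close as we like, in $L^2$, to an early-stopped estimator (Theorem 3). It inherits the minimax rates of early stopping (Corollary 1).
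- **The results hold for networks.** With bounded labels, they extend to wide two-layer ReLU networks with both layers trained (Proposition 1).

## 2 RELATED WORK

**Overfitting in fixed dimension.** Rakhlin and Zhai (2019), Buchholz (2022), and Li et al. (2024) prove lower bounds for kernel interpolation. Haas et al. (2023) extend inconsistency to overfitting estimators whose norm is comparable to that of the minimum-norm interpolant, and Karhadkar et al. (2026) treat other Sobolev norms. We borrow from this line the step that turns a norm bound into a risk bound. The new part of Theorem 1 is the norm bound, which must hold for every noise schedule.

**Interpolation with spikes.** Nadaraya–Watson estimators with singular kernels interpolate and can be consistent (Devroye et al., 1998) or minimax (Belkin et al., 2019). Haas et al. (2023) build spikes into the kernel or the activation. Our predictors also consist of a smooth part and spikes, but the training schedule creates the spikes.

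**Training with input noise.** Fixed input noise is related to kernel smoothing (Holmström and Koistinen, 1992) and to Tikhonov regularization (Bishop, 1995). Ding et al. (2024) obtain optimal rates with noise together with early stopping or weight decay. Hanin and Sun (2021) study decaying noise in linear regression, where it selects the minimum-norm interpolant. Their idea of tracking a moving minimizer enters our proof of Theorem 1. Warm restarts are due to Loshchilov and Hutter (2017).

## 3 METHOD

### 3.1 REGRESSION WITH A SOBOLEV KERNEL

Let $\mathbb S$ be the unit sphere in $\mathbb R^{d+1}$, with $d\ge2$ fixed and uniform probability measure $\mu$. The inputs $x_1,\dots,x_n$ are independent draws from $\mu$. The labels are $y_i=f^*(x_i)+\varepsilon_i$, where $f^*$ is bounded. The $\varepsilon_i$ are i.i.d. and independent of the inputs, with mean zero and variance $\sigma^2$.

The kernel $K(x,x')$ depends only on $\langle x,x'\rangle$ and satisfies $K(x,x)\le1$. Its eigenvalue on spherical harmonics of degree $\ell$ lies between two positive multiples of $(1+\ell)^{-2m}$, where
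$$\nu:=2m-d>0.$$
Its reproducing kernel Hilbert space $\mathcal H$ is thus the Sobolev space $H^m(\mathbb S)$. We write $\|\cdot\|$ for the norm of $\mathcal H$, $\|\cdot\|_2$ for that of $L^2(\mu)$, and $K_x=K(x,\cdot)$. The Laplace kernel and the ReLU NTK with biases have $\nu=1$ (Bietti and Bach, 2021; Haas et al., 2023).

### 3.2 SGD WITH EMBEDDING NOISE

A *schedule* is a sequence of LRs $\eta_t\in[0,1]$ and noise scales $\delta_t\in[0,1]$ for $0\le t<T$. It does not depend on the realized labels or on the random draws of SGD. Start from $f_0=0$. Update $t$ draws a uniform index $i$ and $\xi\sim\mathcal N(0,I_{d+1})$, perturbs and normalizes the embedding, and takes one step:
$$\tilde x=\frac{x_i+\delta_t\xi}{|x_i+\delta_t\xi|},\qquad f_{t+1}=f_t-\eta_t\big(f_t(\tilde x)-y_i\big)K_{\tilde x}.\tag{1}$$
Put $\tau=\sum_t\eta_t$. The schedule has *$R$ monotone stretches* if the time axis splits into $R$ intervals on each of which $\delta_t$ is monotone. A warmup followed by any decay has $R\le2$. We measure
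$$\mathrm{Train}=\mathbb E\,\frac1n\sum_i\big(f_T(x_i)-y_i\big)^2,\qquad \mathrm{Risk}=\mathbb E\,\|f_T-f^*\|_2^2 .$$
The expectations are over the labels and the draws of SGD, given the inputs.

### 3.3 TWO SCHEDULES WITH RESTARTS

Both schedules repeat one cycle $J$ times and obey the coupling rule
$$\delta_t^2=h^2(\eta_t/\eta_{\max})^\beta,\tag{2}$$
where $h$ is the peak noise scale and $\beta>0$.

**Cosine restarts.** A cycle has $Q$ updates, with $\eta_t=\eta_{\max}\cos^2(\pi t/2Q)$ for $0\le t<Q$.

**Step restarts.** Here $h=1$. A cycle has three constant phases with noise scales $1>\delta'>\delta''>0$. The LRs of these phases sum to $t_1$, $t_2$, and $t_3$, up to rounding.

## 4 ANALYSIS

Constants $c,C>0$ may depend on $d$, $K$, and the fixed parameters of each statement, but never on $n$. The proofs are in Appendix A.

**Theorem 1** (Few restarts make overfitting costly)**.** *Fix $\theta\in(0,1)$. For large $n$, with probability at least $1-e^{-cn}$ over the inputs, the following holds for every $f^*$ and every schedule with $R$ monotone stretches. If $\mathrm{Train}\le(1-\theta)\sigma^2$, then*
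$$\mathrm{Risk}\ \ge\ c\,\sigma^2\big(R\,\log^C(n+\tau)\big)^{-2d/\nu}.$$

When $R=n^{o(1)}$ and $\tau\le\exp(n^{o(1)})$, an overfitting run thus has risk at least $n^{-o(1)}$. The proof uses only the expected update, so it also covers minibatches and noise shared within a batch.

The reason is that fitting a label harmlessly requires a narrow spike, and a narrow spike has a large norm. One monotone stretch supplies only the norm of a bump as wide as the gap between inputs, up to logarithms. Restarts allow the norm to accumulate, and the next two theorems show that SGD uses it well.

**Theorem 2** (Cosine restarts)**.** *Fix $\beta>3/d$, $\alpha\in(0,1/d)$, and $p>0$. Put $h=n^{-\alpha}$ and $\kappa=3/\beta$, and let $f^*$ be Lipschitz. There is a cosine restart schedule with at most $n^C$ updates, independent of the data, such that $\mathrm{Train}\le n^{-p}$ with probability tending to one and*
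$$\mathrm{Risk}=O_P\Big(h^2+(nh^d)^{-\min\{1,\ \kappa/(d-\kappa)\}}\log n\Big).$$
*If also $\beta<6/d$, the logarithm can be dropped, and $\alpha=1/(d+2)$ gives the minimax rate $n^{-2/(d+2)}$.*

The coupling itself produces the interpolation here. Averaged over a cycle, the perturbation has a density with a pole of order $d-\kappa$ at each input. SGD then approaches a singular Nadaraya–Watson estimator.

For higher smoothness we compare with early stopping. Let $k_\delta(x,x_i)$ be the $\mu$-density of $\tilde x$ in (1), and put
$$\psi=\frac{\sum_iy_i\,k_1(\cdot,x_i)}{\sum_ik_1(\cdot,x_i)}.$$
Let $\hat g$ be the result of gradient flow in $\mathcal H$ on the clean loss $\frac1{2n}\sum_i(f(x_i)-y_i)^2$, started at $\psi$ and stopped at time $t_2$.

**Theorem 3** (Step restarts)**.** *Fix $\beta>0$ and $p\ge1$. For large $n$ and each $t_2\in[1,n^p]$, there is a step restart schedule with at most $n^C$ updates with the following property. For all inputs at mutual distance at least $n^{-p}$ and all labels,*
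$$\mathbb E\max_i\big(f_T(x_i)-y_i\big)^2+\mathbb E\,\|f_T-\hat g\|_2^2\ \le\ n^{-p}\max_iy_i^2,$$
*where the expectation is over the draws of SGD.*

Each phase has one role. The first erases the broad components of the predictor. The second relearns the smooth part, with noise large enough to miss the spikes. The third has almost no noise, sees the spikes, and restores the fit.

**Corollary 1** (Minimax rates)**.** *Let $f^*\in H^s(\mathbb S)$ with $s\ge m$, and fix $p>0$. With $t_2=n^{2m/(2s+d)}$, a step restart schedule with at most $n^C$ updates has $\mathrm{Train}\le n^{-p}$ with probability tending to one, and $\mathrm{Risk}=O_P(n^{-2s/(2s+d)})$.*

These rates cannot be improved by any estimator (Stone, 1982; Caponnetto and De Vito, 2007). By Theorem 1, an overfitting schedule of polynomial length needs $R\ge n^{\nu s/(d(2s+d))-o(1)}$ to reach them. Polynomially many restarts are thus both necessary and sufficient.

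Finally, consider the network
$$F(x)=W^{-1/2}\sum_{j=1}^W a_j\langle w_j,\hat x\rangle_+,\qquad \hat x=(x,1)/\sqrt2 .$$
Neurons are initialized in pairs with a common $w_j\sim\mathcal N(0,I)$ and opposite signs $a_j=\pm1$, so that $F_0=0$. Train both layers by SGD on $\frac12(F(\tilde x)-y_i)^2$, with the same draws as in (1). Let $K$ be the NTK of this network.

**Proposition 1** (Finite width)**.** *For every $p\ge1$ there is $C$ such that, if $W\ge n^C$, the following holds with probability tending to one over the initialization. For all data with $\max_i|y_i|\le n^p$, all schedules with $\tau\le n^p$, and all draws, $\sup_x|F_T(x)-f_T(x)|\le n^{-p}$.*

For bounded labels and schedules of polynomial length, Theorems 1–3 and Corollary 1 therefore hold for these networks, conditionally on such an initialization. For Theorem 3 we take the labels in $[-1,1]$ and replace its right side by $n^{-p}$.

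**Scope of the results.** Theorem 1 excludes polynomial rates. It does not exclude consistency at a logarithmic rate. The necessary and sufficient numbers of restarts are both powers of $n$, but the exponents do not match.

## 5 CONCLUSION

In this model, a single fade of the embedding noise cannot both fit the clean data and keep a polynomial learning rate. Repeated fades can, with no loss in the minimax rate and no change to the kernel or the network. Harmful overfitting in fixed dimension is therefore a property of the model and its schedule together.

## LIMITATIONS

The results concern squared loss, fixed dimension, and the kernel regime. The constructions use small LRs and many cycles, and we have not optimized their polynomial cost. Schedules tuned on the realized labels are outside Theorem 1. We report no experiments, and we make no claim about short fine-tuning runs that stop well before interpolation.

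## A PROOFS

### A.1 Preliminaries

Distances are Euclidean, and $B(x,\rho)$ is a ball in $\mathbb S$. The symbol $\Omega^\ell$ denotes any product of $\ell$ infinitesimal rotations, acting on $x$. A *bump of radius $\rho$* is a smooth $\chi:\mathbb S\to[0,1]$ that equals $1$ on $B(x,\rho/2)$, vanishes outside $B(x,\rho)$, and satisfies $|\Omega^\ell\chi|\le C_\ell\rho^{-\ell}$.

We use three standard Sobolev facts, for $0<\rho\le1$ and $\gamma=\min(\nu,1)/4$.

- **(S1)** $\|K_x-K_{x'}\|\le C|x-x'|^\gamma$.
- **(S2)** $|u(x)|\le C\rho^{-d/2}\|u\|_{L^2(B(x,\rho))}+C\rho^{\nu/2}\|u\|$.
- **(S3)** If $\|\Omega^\ell u\|_2\le G\rho^{d/2-\ell}$ for all $\ell\le\lceil m\rceil$, then $\|u\|\le CG\rho^{-\nu/2}$.

They follow from Hölder embedding, mollification at scale $\rho$, and interpolation between Sobolev spaces, respectively. By (S3), a bump of radius $\rho$ has norm at most $C\rho^{-\nu/2}$.

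**Lemma 1** (Noise density)**.** *Let $0<\delta\le1$, $\Lambda\ge1$, $e\in\{0,1\}$, and $\mathcal D=\delta^\ell(\delta\partial_\delta)^e\Omega^\ell$. With constants depending on $\ell$,*
$$|\mathcal Dk_\delta|\le C\Lambda^{\ell+2e}k_\delta+C\delta^{-d}e^{-\Lambda^2/4},\tag{3}$$
$$|\mathcal Dk_\delta(x,x')|\le C\delta^{-d}e^{-|x-x'|^2/(16\delta^2)}.\tag{4}$$
*Moreover, $k_\delta(x,x')\ge c\delta^{-d}$ when $|x-x'|\le2\delta$.*

*Proof.* Polar coordinates give
$$k_\delta(x,x')=c_d\,\delta^{-d-1}\int_0^\infty r^de^{-|\zeta|^2/2}\,dr,\qquad \zeta=(rx-x')/\delta .$$
By rotation invariance, the rotations can be applied to $x'$ instead of $x$. Then $\mathcal D$ multiplies the integrand by a factor of size at most $C(1+|\zeta|)^{\ell+2e}$. Since $|\zeta|\ge|r-1|/\delta$, the part with $|\zeta|\ge\Lambda$ contributes at most $C\delta^{-d}e^{-\Lambda^2/4}$, for any $\Lambda\ge0$. This proves (3). It also proves (4), because $|\zeta|\ge|x-x'|/(2\delta)$ for every $r$. For the lower bound, restrict to $r\in[1,1+\delta]$, where $|\zeta|\le3$. □

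At noise scale $\delta$, define $A_\delta=\mathbb E[K_{\tilde x}\otimes K_{\tilde x}]$ and $b_\delta=\mathbb E[y_iK_{\tilde x}]$, averaging over $i$ and $\xi$. Then $0\preceq A_\delta\preceq I$, and the mean of (1) given the data obeys
$$\bar f_{t+1}=\bar f_t+\eta_t(b_{\delta_t}-A_{\delta_t}\bar f_t).\tag{5}$$
We call $\varphi'=b_\delta-A_\delta\varphi$ the *flow at scale $\delta$*. The flow, the recursion (5), and each step of (1) are nonexpansive in $\mathcal H$. Errors made along a run therefore add up without amplification.

Everything is linear in the labels, so in the upper bounds we first assume $\max_i|y_i|\le1$. Normalization satisfies $\big|\frac v{|v|}-\frac{v'}{|v'|}\big|\le2|v-v'|/|v|$, and $\mathbb E|x+\delta\xi|^{-1}\le C$. Hence (S1) gives
$$\|A_\delta-A_{\bar\delta}\|+\|b_\delta-b_{\bar\delta}\|\le C|\delta-\bar\delta|^\gamma\qquad(\delta,\bar\delta\in[0,1]).\tag{6}$$

**Lemma 2** (From the flow to SGD)**.** *Let $\max_i|y_i|\le1$ and $\eta_t\le\eta_{\max}\le1$. Let $\varphi$ start at zero and follow the flow at scale $\delta_t$ for time $\eta_t$, for each $t$ in turn. Then*
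$$\mathbb E\|f_T-\varphi(\tau)\|^2\le C\eta_{\max}(1+\tau)^4 .$$

*Proof.* All iterates have norm at most $\tau$. At each step, $f_t-\bar f_t$ is multiplied by a contraction and receives a conditionally centered term of norm at most $2\eta_t(1+\tau)$. Thus $\mathbb E\|f_T-\bar f_T\|^2\le4(1+\tau)^2\sum_t\eta_t^2$. One step of (5) differs from the flow by at most $\eta_t^2(1+\tau)$. Sum these errors and use $\sum_t\eta_t^2\le\eta_{\max}\tau$. □

### A.2 Proof of Theorem 1

Let $f^{(i)}$ be the final value of (5) when $y_i=1$ and all other labels are zero. Put $r_i=\min\{1,\min_{j\ne i}|x_i-x_j|\}$.

**Lemma 3** (Response to one label)**.** *If $r_i>0$ and $N=n(2+\tau)/r_i$, then*
$$\|f^{(i)}\|\le CR\,(\log N)^C\,r_i^{-\nu/2}.$$

*Proof.* We construct approximate minimizers $g_\delta$ whose variation in $\delta$ is small. Set
$$\epsilon=N^{-d-1},\qquad\Lambda=C_0\sqrt{\log N},\qquad\delta_*=\frac{r_i}{8\Lambda}.$$
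For a large constant $C_0$ we have
$$\tau\epsilon\le1,\qquad\epsilon^2\le C\delta_*^d,\qquad n\delta_*^{-d}e^{-\Lambda^2/4}\le C\epsilon^2.$$

*Small noise.* For $\delta<\delta_*$, let $g_\delta$ be one fixed bump of radius $r_i/2$ at $x_i$. It equals the label of $x_j$ on $B(x_j,r_i/4)$, for every $j$. A perturbed input moves by at most $2\delta|\xi|$. Hence
$$\|A_\delta g_\delta-b_\delta\|\le\Pr(|\xi|\ge\Lambda)\le C\epsilon,\qquad\|g_\delta\|\le Cr_i^{-\nu/2}.$$

*Large noise.* For $\delta\in[\delta_*,1]$, put
$$P_\delta=\sum_jk_\delta(\cdot,x_j),\qquad g_\delta=\frac{k_\delta(\cdot,x_i)}{P_\delta+\epsilon}\in[0,1].$$
Then $A_\delta g_\delta-b_\delta=-\frac\epsilon n\int g_\delta(x)K_x\,d\mu(x)$, which has norm at most $\epsilon$. By (3),
$$|\mathcal DP_\delta|\le C\Lambda^C(P_\delta+\epsilon),\qquad|\mathcal Dk_\delta(\cdot,x_i)|\le C\Lambda^C\big(k_\delta(\cdot,x_i)+\epsilon^2\big).$$
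The quotient rule gives $|\mathcal Dg_\delta|\le C\Lambda^C(g_\delta+\epsilon)$. By (4), $g_\delta\le C\epsilon$ outside $B(x_i,4\Lambda\delta)$. Therefore $\|\mathcal Dg_\delta\|_2\le C\Lambda^C\delta^{d/2}$, and (S3) yields
$$\|g_\delta\|+\|\delta\partial_\delta g_\delta\|\le C\Lambda^C\delta^{-\nu/2}.$$

*Tracking.* Integrate the last bound against $d\delta/\delta$ and include the jump at $\delta_*$. The path $\delta\mapsto g_\delta$ on $[0,1]$ then has supremum norm and total variation at most $G=C\Lambda^Cr_i^{-\nu/2}$. Consequently $\sum_t\|g_{\delta_{t+1}}-g_{\delta_t}\|\le3RG$. By (5),
$$\|\bar f_{t+1}-g_{\delta_t}\|\le\|\bar f_t-g_{\delta_t}\|+C\eta_t\epsilon .$$
Summing over $t$ gives $\|f^{(i)}\|\le(3R+2)G+C$. □

We now prove the theorem, assuming $\sigma>0$. The mean predictor given the data is $\sum_iy_if^{(i)}$. Jensen's inequality and the independence of the label noise give
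$$\mathrm{Risk}\ge\sigma^2\sum_i\|f^{(i)}\|_2^2,\qquad\mathrm{Train}\ge\frac{\sigma^2}n\sum_i\big(1-f^{(i)}(x_i)\big)^2.$$
Every index with $f^{(i)}(x_i)<\theta/4$ contributes at least $1-\theta/2$ to the second sum. So $\mathrm{Train}\le(1-\theta)\sigma^2$ forces $f^{(i)}(x_i)\ge\theta/4$ for at least $\theta n/2$ indices.

For a small constant $c_0$, the expected number of indices with $r_i<c_0n^{-1/d}$ is at most $\theta n/8$. Moving one input changes this count by at most a constant. Indeed, the other inputs whose status changes lie within $c_0n^{-1/d}$ of the old or new position, and they are that far from each other. By McDiarmid's inequality, the count is at most $\theta n/4$ with probability $1-e^{-cn}$.

On this event, at least $\theta n/4$ indices satisfy both $f^{(i)}(x_i)\ge\theta/4$ and, by Lemma 3,
$$\|f^{(i)}\|\le G':=CR\log^C(n+\tau)\,n^{\nu/(2d)}.$$
Apply (S2) with $\rho=c\,G'^{-2/\nu}$, so that its last term is at most $\theta/8$. This gives
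$$\|f^{(i)}\|_2^2\ge c\rho^d\ge\frac cn\big(R\log^C(n+\tau)\big)^{-2d/\nu}.$$
Summing over these indices completes the proof. □

### A.3 Proof of Theorem 2

**The averaged density.** Let $U$ have density $2\cos^2(\pi u/2)$ on $[0,1]$, and let $\omega$ be the law of $h\cos^\beta(\pi U/2)$. This is the LR-weighted law of the noise scale in a long cycle. It satisfies $\omega([u/2,u])\asymp(u/h)^\kappa$ for $0<u\le h$.

Put $a=d-\kappa>0$ and $\bar k=\int k_\delta\,\omega(d\delta)$. Summing the bounds of Lemma 1 over dyadic scales gives, with $r=|x-x'|$,
$$|\Omega^\ell\bar k|\le Ch^{-\kappa}r^{-a-\ell}e^{-r^2/(32h^2)},\qquad\bar k\ge ch^{-\kappa}r^{-a}\ \text{ for }r\le h.\tag{7}$$
Define
$$\bar k_j=\bar k(\cdot,x_j),\qquad w=\frac1n\sum_j\bar k_j,\qquad\hat f=\frac{\sum_jy_j\bar k_j}{\sum_j\bar k_j},\qquad\|u\|_w^2=\int u^2w\,d\mu .$$
With probability tending to one, the inputs are at mutual distance at least $q=n^{-3}$, and every ball of radius $h$ contains at least $cnh^d$ inputs. We work on this event. By (7), $w\ge c$ everywhere.

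**The averaged flow fits the data.** Assume $\max_i|y_i|\le1$. Let $\bar A$ and $\bar b$ be the $\omega$-averages of $A_\delta$ and $b_\delta$. The equation $\varphi'=\bar b-\bar A\varphi$, $\varphi(0)=0$, is the gradient flow of the convex function $\frac12\|\varphi-\hat f\|_w^2$. Thus, for every $g\in\mathcal H$,
$$\|\varphi(\tau)-g\|^2+\tau\|\varphi(\tau)-\hat f\|_w^2\le\|g\|^2+\tau\|g-\hat f\|_w^2.\tag{8}$$

At distance $r\le q/2$ from $x_i$, write
$$\hat f-y_i=\frac{\sum_{j\ne i}(y_j-y_i)\bar k_j}{\sum_j\bar k_j}.$$
By (7), $|\Omega^\ell(\hat f-y_i)|\le n^Cr^{a-\ell}$ there. At distance at least $q/8$ from all inputs, $|\Omega^\ell\hat f|\le n^C$.

For $\rho\le q/4$, let $\chi_i$ be a bump of radius $\rho$ at $x_i$, and put
$$g=\hat f-\sum_i\chi_i\,(\hat f-y_i).$$
Then $g(x_i)=y_i$. Split $g-y_i$ near $x_i$ into smooth pieces supported on dyadic annuli of radius $r\gtrsim\rho$. By (S3), each piece has norm at most $n^Cr^{a-\nu/2}$. With $\lambda=\frac12\min(a,\nu/2)$, we obtain
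$$\|g\|^2\le n^C\rho^{-\nu+2\lambda},\qquad\|g-\hat f\|_w^2\le n^C\rho^{\kappa+2a}.$$
Take $\tau=\rho^{-\nu-\kappa}$ in (8). Then
$$\|\varphi(\tau)-g\|^2\le n^C\rho^{-\nu+2\lambda},\qquad\|\varphi(\tau)-\hat f\|_w^2+\|\varphi(\tau)-g\|_w^2\le n^C\rho^{\kappa+2\lambda}.$$
On $B(x_i,\rho)$ we have $w\ge c\rho^{-a}/n$. Applying (S2) to $\varphi(\tau)-g$ and using $a+\kappa=d$ gives
$$\max_i|\varphi(\tau)(x_i)-y_i|^2+\|\varphi(\tau)-\hat f\|_2^2\le n^C\rho^{2\lambda}.$$
A sufficiently small power $\rho$ of $1/n$ makes this smaller than any prescribed power of $1/n$.

**SGD follows the averaged flow.** Let $\mathfrak m\le Q\eta_{\max}$ be the sum of the LRs in one cycle. By (6) and the error bound for Riemann sums of Hölder functions, the LR-weighted averages of $A_{\delta_t}$ and $b_{\delta_t}$ over a cycle are within $CQ^{-c}$ of $\bar A$ and $\bar b$. Over one cycle, the flow of Lemma 2 and the averaged flow therefore differ by at most $C(1+\tau)(\mathfrak mQ^{-c}+\mathfrak m^2)$. Over the whole run they differ by at most $C(1+\tau)^2(Q^{-c}+\mathfrak m)$.

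Choose $Q$ and then $J$ as large powers of $n$, with $\eta_{\max}$ fixed by $J\mathfrak m=\tau$. Lemma 2 now transfers the last estimate to $f_T$. For general labels, multiply by $\max_iy_i^2$, whose expectation is at most $Cn$. We obtain $\mathrm{Train}\le n^{-p}$ and $\mathbb E\|f_T-\hat f\|_2^2\le n^{-1}$.

**Risk of the limit.** Since $\sum_j\bar k_j\ge cn$, averaging over the labels gives
$$\mathbb E\big(\hat f(x)-f^*(x)\big)^2\le\frac Cn\sum_j\bar k_j(x)|x-x_j|^2+\sigma^2\sum_j\min\{1,C\bar k_j(x)/n\}^2.$$
Average the right side over $x$ and the inputs, and put $Z=nh^d$. The first term is $O(h^2)$. By (7), the second is at most
$$CZ\int_0^\infty\min\{1,\ Z^{-1}u^{-a}e^{-u^2/32}\}^2\,u^{d-1}\,du .$$
Split the integral at $u=Z^{-1/a}$. The result is $O(Z^{-1})$ for $\kappa>d/2$, $O(Z^{-1}\log Z)$ for $\kappa=d/2$, and $O(Z^{-\kappa/a})$ for $\kappa<d/2$. Markov's inequality finishes the proof. □

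### A.4 Proof of Theorem 3

We need a last-iterate estimate for an iteration that is not self-adjoint. Bounds of this type for products of projections go back to Delyon and Delyon (1999). We prove the version that we use.

**Lemma 4.** *Let $\mathcal V$ be a Hilbert space with a seminorm $[\,\cdot\,]$. Suppose that a linear map $B$ and a vector $z$ satisfy, for all $u,u'\in\mathcal V$,*
$$[u]^2\le\|u\|^2-\|Bu\|^2,\qquad|\langle(I-B)u,u'\rangle|\le3[u][u'],\qquad|\langle z,u\rangle|\le\epsilon[u].$$
*Then $u_{j+1}=Bu_j+z$ satisfies $[u_J]^2\le C(\|u_0\|^2/J+\epsilon^2)$ for $J\ge1$.*

*Proof.* We have $[z]\le\|z\|\le\epsilon$, and hence $|\langle Bu,z\rangle|\le4\epsilon[u]$. Therefore
$$\|u_{j+1}\|^2\le\|u_j\|^2-\tfrac12[u_j]^2+33\epsilon^2.\tag{9}$$
With $E=\|u_0\|^2+J\epsilon^2$, it follows that
$$\max_{j\le J+1}\|u_j\|^2+\sum_{j\le J}[u_j]^2\le CE.$$

The increments $v_j=u_{j+1}-u_j$ satisfy $v_{j+1}=Bv_j$. So $\|v_j\|$ is nonincreasing, and $\sum_{j\ge k}[v_j]^2\le\|v_k\|^2$. Also $v_j=z-(I-B)u_j$, which gives $\|v_j\|^2\le(\epsilon+3[u_j])[v_j]$. For $k<l\le J$, Cauchy–Schwarz yields
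$$(l-k)\|v_l\|^2\le\sum_{j=k}^{l-1}\|v_j\|^2\le C\sqrt E\,\|v_k\|.$$
Let $\Theta=\max_{1\le l\le J}l\|v_l\|$. Taking $k=\lceil l/2\rceil$ for $l\ge2$, and using $\|v_1\|\le C\sqrt E$, gives $\Theta^2\le C\sqrt E\,\Theta+CE$. Thus $\|v_J\|\le C\sqrt E/J$. Finally, (9) gives $[u_J]^2\le C\sqrt E\,\|v_J\|+C\epsilon^2$. □

Assume $\max_i|y_i|\le1$, and put $q=n^{-p}$.

**An ideal cycle.** First replace the three phases by flows, and the third flow by the orthogonal projection $\Pi$ onto the interpolants of the data. Put
$$M_1=e^{-t_1A_1},\qquad M_2=e^{-t_2A_{\delta'}},\qquad M=M_2M_1,\qquad t_1\ge1.$$
By Lemma 1, $k_1\asymp1$. Hence $\langle A_1u,u\rangle\asymp\|u\|_2^2$ and $\|\psi\|\le C$. Also $A_1\psi=b_1$.

Let $g$ be the result of the flow at scale $\delta'$, run from $\psi$ for time $t_2$. One ideal cycle is then
$$f\mapsto\Pi\big(g+M(f-\psi)\big).$$
By (6), $\|g-\hat g\|\le Ct_2^2\delta'^\gamma$. Integrating the flow and using $k_{\delta'}\le C\delta'^{-d}$ also gives
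$$|\langle g-\psi,u\rangle|\le G\|u\|_2,\qquad G=Ct_2^2\,\delta'^{-d}.\tag{10}$$

For $\rho\le q/2$, let $\chi_i$ be a bump of radius $\rho$ at $x_i$, and put $S=\sum_i(y_i-g(x_i))\chi_i$. Then $g+S$ interpolates, and
$$\|S\|_2^2\le Cnt_2^2\rho^d,\qquad\|S\|\le Cnt_2\rho^{-\nu/2}.$$
Let $\mathcal V$ be the subspace of $\mathcal H$ vanishing at all inputs, with orthogonal projection $P$. Write the state after $j+1$ cycles as $g+S+u_j$. Then $u_j\in\mathcal V$, $\|u_0\|\le\|\psi\|+\|S\|$, and
$$u_{j+1}=PMu_j+Pz,\qquad z=M(g-\psi)-(I-M)S.$$

**The hypotheses of Lemma 4.** For $l=1,2$, put $|u|_l^2=\langle(I-M_l)u,u\rangle$, and define
$$[u]^2=|u|_1^2+|M_1u|_2^2 .$$
Since $0\preceq M_l\preceq I$, we have $[u]^2\le\|u\|^2-\|Mu\|^2$ and $\|(I-M_l)u\|\le|u|_l\le\|u\|$. In particular,
$$|u|_2\le|M_1u|_2+\|(I-M_1)u\|\le2[u].$$
The identity $I-M=(I-M_1)+(I-M_2)M_1$ now gives $|\langle(I-M)u,u'\rangle|\le3[u][u']$ on all of $\mathcal H$. This verifies the first two hypotheses for $B=PM$ on $\mathcal V$.

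For the third, the scalar inequality $xe^{-2t_1x}\le(1-e^{-t_1x})/t_1$ gives $\|M_1u\|_2\le Ct_1^{-1/2}|u|_1$. By (10),
$$|\langle M(g-\psi),u\rangle|\le G\|M_1M_2u\|_2\le CGt_1^{-1/2}|M_2u|_1\le CGt_1^{-1/2}[u],$$
where the last step uses $|M_2u|_1\le|u|_1+|u|_2$. Since $M_1$ commutes with $A_1$, we also have $\|M_1S\|_2\le C\|S\|_2$, and so
$$[S]^2\le t_1\langle A_1S,S\rangle+t_2\langle A_{\delta'}M_1S,M_1S\rangle\le C(t_1+t_2\delta'^{-d})\|S\|_2^2 .$$
The third hypothesis thus holds with
$$\epsilon^2=C\Big(G^2/t_1+(t_1+t_2\delta'^{-d})\,nt_2^2\rho^d\Big).$$

**Choice of parameters.** Because $t_1\ge1$, we have $[u]^2\ge c\|u\|_2^2$. By Lemma 4, the state after $J\ge2$ ideal cycles interpolates, and its squared $L^2$ distance from $\hat g$ is at most
$$C\Big(t_2^4\delta'^{2\gamma}+\epsilon^2+nt_2^2\rho^d+\frac{n^2t_2^2\rho^{-\nu}}J\Big).$$
Choose $1/\delta'$, $t_1$, $1/\rho$, and $J$, in this order, as sufficiently large powers of $n$. The bound is then at most $n^{-p-1}$, and all ideal states have norm at most $n^C$.

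**The actual cycle.** Disjoint bumps interpolate any vector $\mathbf v\in\mathbb R^n$ with squared norm at most $Cnq^{-\nu}|\mathbf v|^2$. Hence the kernel matrix has smallest eigenvalue at least $cq^\nu/n$, and the nonzero eigenvalues of $A_0$ are at least $cq^\nu/n^2$.

By this bound and (6), at an ideal state the flow at scale $\delta''$ for time $t_3$ differs from $\Pi$ by at most
$$n^Ce^{-cq^\nu t_3/n^2}+C\delta''^\gamma\,t_3(n^C+t_3).$$
Choose $t_3$ and then $1/\delta''$ as large powers of $n$, so that the sum of these errors over $J$ cycles is at most $n^{-p-1}$.

The total time $\tau=J(t_1+t_2+t_3)$ is now fixed. Choose $\eta_{\max}$ as a small power of $1/n$, and let (2) determine the three LRs. Rounding the phases to whole updates costs at most $CJ\eta_{\max}(1+\tau)$. Lemma 2 bounds the remaining error in $\mathcal H$, and therefore uniformly on $\mathbb S$. The number of updates is polynomial in $n$. □

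### A.5 Proof of Corollary 1

The inputs are $n^{-3}$-separated with probability tending to one, and $\mathbb E\max_iy_i^2\le Cn$. By Theorem 3, it suffices to bound the risk of $\hat g$. We give the standard argument (Blanchard and Mücke, 2018), because our starting point $\psi$ depends on the data.

Put $A=A_0$, $L=\int K_x\otimes K_x\,d\mu$, and $\lambda=1/t_2$. By rotation invariance, $\|(L+\lambda)^{-1/2}K_x\|^2$ equals a constant $\mathcal N\le C\lambda^{-d/(2m)}$. Our choice of $t_2$ gives $\mathcal N/n\le C\lambda^{s/m}$ and $\mathcal N^2/n\to0$.

The Hilbert–Schmidt second moment of $(L+\lambda)^{-1/2}(L-A)(L+\lambda)^{-1/2}$ is at most $\mathcal N^2/n$. So $A+\lambda$ and $L+\lambda$ are within a factor of two with probability tending to one. In particular, $\|u\|_2\le C\|(A+\lambda)^{1/2}u\|$. The second moment of $(L+\lambda)^{-1/2}(L-A)$ is at most $\mathcal N/n$. Hence
$$\|(A+\lambda)^{-1/2}(L-A)\|=O_P(\lambda^{s/(2m)}),\qquad\|(A+\lambda)^{-1}(L+\lambda)\|=O_P(1),\tag{11}$$
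where the second bound uses $s\ge m$.

The error of $\hat g$ is
$$\hat g-f^*=e^{-t_2A}(\psi-f^*)+\int_0^{t_2}e^{-uA}\,du\ \frac1n\sum_i\varepsilon_iK_{x_i}.$$
The integral is at most $2(A+\lambda)^{-1}$, so the second term has mean squared $L^2$ norm at most $C\sigma^2\mathcal N/n$.

For the first term, note that $\|\psi\|_{H^s}\le\frac Cn\sum_i|y_i|$. Thus $\psi-f^*=L^{k+\vartheta}v$ with $\mathbb E\|v\|^2\le C$, where $k$ is an integer, $0\le\vartheta<1$, and $k+\vartheta=(s-m)/(2m)$. Expand
$$L^{k+\vartheta}=A^kL^\vartheta+\sum_{j<k}A^j(L-A)L^{k+\vartheta-j-1}.$$
For $r\ge0$, we have $\|(A+\lambda)^re^{-t_2A}\|\le C_r\lambda^r$. By (11) and the Heinz inequality, $\|(A+\lambda)^{-\vartheta}L^\vartheta\|=O_P(1)$. Together with the first bound in (11), these show that each term of the expansion contributes $O_P(\lambda^{s/(2m)})\|v\|$ in $L^2$. Finally, $\lambda^{s/m}=n^{-2s/(2s+d)}$. □

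### A.6 Proof of Proposition 1

We use the linearization argument of Du et al. (2019), with an error bound that is polynomial in $\tau$.

With probability tending to one, the initial weights satisfy $\max_j|w_j|\le C\sqrt{\log W}$. The uniform law of large numbers for VC classes gives two more properties. The initial tangent kernel is uniformly within $W^{-1/2}\log^CW$ of $K$. For every $x$, the fraction of neurons with $|\langle w_j,\hat x\rangle|\le W^{-1/4}$ is $O(W^{-1/4})$.

Moving each neuron by at most $W^{-1/4}$ can change the activation pattern only for this fraction. So any two parameter vectors $\Theta,\Theta'$ in this neighborhood satisfy
$$\sup_{x,x'}\big|\langle\nabla F_\Theta(x),\nabla F_{\Theta'}(x')\rangle-K(x,x')\big|\le W^{-1/5}.\tag{12}$$

Suppose that $\sup_x|F_u-f_u|\le1$ for all $u\le t$. Since $\|f_u\|\le\tau n^p$, all residuals up to time $t$ are at most $G=(2+\tau)n^p$. Each neuron has then moved by at most $C\tau G\sqrt{\log W/W}$ through update $t$. This is below $W^{-1/4}$ when $W$ is at least a large power of $n$. Integrating (12) along the update gives
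$$F_{t+1}=F_t-\eta_t\big(F_t(\tilde x)-y_i\big)K_{\tilde x}+e_t,\qquad\sup_x|e_t|\le\eta_tGW^{-1/5}.$$

Put $E_t=\sum_{u<t}e_u$ and $D_t=F_t-f_t-E_t$. Then $D_0=0$ and
$$D_{t+1}=(I-\eta_tK_{\tilde x}\otimes K_{\tilde x})D_t-\eta_tE_t(\tilde x)K_{\tilde x}.$$
Thus $D_{t+1}\in\mathcal H$ and $\|D_{t+1}\|\le\tau^2GW^{-1/5}$. It follows that
$$\sup_x|F_{t+1}-f_{t+1}|\le\tau(1+\tau)GW^{-1/5}\le n^{-p},$$
which closes the induction. □
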